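\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Lip}{Lip}

\title{Fredholm Integral Neural Operators without Contractivity:\\ Universality for All Uniquely Solvable Equations and Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Georgiou, Siettos and Yannacopoulos showed that Fredholm Integral Neural Operators (FREDINOs) approximate the equation $f=g+\int K(\cdot,z)G(f(z))\,dz$ and its solution operator when the integral operator is a contraction. We remove this hypothesis. For $K$ square integrable and $G$ Lipschitz, it suffices that the equation never has two solutions. The network repeats a single layer, which uses the learned kernel together with its transpose, needs no further trainable parameters, and converges geometrically from every initial state. When the solution operator is Lipschitz, with condition number $\chi$, we obtain root-mean-square relative error $\epsilon$ for every input in an $L^2$ ball with depth logarithmic in $1/\epsilon$ and, for small $\epsilon$, with $O(\chi^2\|K\|_{L^2}^2\epsilon^{-2})$ random nodes. These bounds involve neither the dimension nor any smoothness, and the number of nodes is optimal up to an absolute constant. For contractive equations the same width is attained by the original architecture, and the learned integral operator keeps the true contraction constant.
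\end{abstract}

\section{Introduction}

Neural operators approximate arbitrary continuous operators on compact sets \cite{KLL}, but the size required can be exponential in the accuracy \cite{LS}; see \cite{LiuShen} for recent bounds. A successful way around this is to let the layers follow a convergent iteration. Picard iteration underlies the quantitative results of \cite{FTO,FSZ,TS,KAFW}. It also underlies the Fredholm Neural Networks (Fredholm NNs) of \cite{GSY0} and the FREDINOs of \cite{GSY}, which concern Fredholm integral equations (FIEs) of Hammerstein type,
\begin{equation}\label{fie}
f=g+\cT f,\qquad (\cT f)(x)=\int_{\cD}K(x,z)\,G(f(z))\,dz .
\end{equation}
A FREDINO has only two trainable parts, a model $K_\theta$ of the kernel and a model $G_\vartheta$ of the non-linearity, and all its layers are built from them. The main results of \cite{GSY}, Theorems 3.1 and 3.2, state that if $\cT$ is a contraction of $L^2$ then the learned operator can be taken contractive and the network approximates the solution operator. The non-linear theorem also assumes $\Lip(G)\sup_x\int|K(x,z)|dz<1$. No bound on the number of nodes is given.

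Contractivity is a smallness condition, and many well-posed equations violate it. The classical global theory of \eqref{fie} replaces it by monotonicity or spectral conditions \cite{Dolph,BB,Mil}. In finite dimensions, unique solvability is tied to principal minors \cite{SW}, and Alcantara and Lee \cite{AL} proved global convergence of projection methods for $P$-matrix complementarity problems, which correspond to $G(t)=\max(t,0)$. For neural operators, Furuya et al.\ \cite{FPHL} factor a bi-Lipschitz $C^1$ layer, on a ball, into strongly monotone layers and possibly a reflection, and invert these one by one. Their non-linearity acts between two compact operators, and their factors are new operators, not copies of one layer built from $K$ and $G$.

Here we prove the approximation theorem of \cite{GSY} under the only hypothesis needed for a solution operator to be defined: injectivity of $I-\cT$ (Theorem \ref{main}). If the solution operator is $\Lambda$-Lipschitz, we also bound the width $N$ and the depth $M$ (Theorem \ref{quant}). With $\Lip(G)=1$, $\rho=\Lip(\cT)$ and $\chi=(1+\rho)\Lambda$, a small relative error $\epsilon$ is reached with
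\[
N=O\big(\chi^2\|K\|_{L^2}^2\,\epsilon^{-2}\big),\qquad M=O\big((1+\rho)^2\chi^2\log(\chi/\epsilon)\big),
\]
where the constants are absolute. The width is optimal (Theorem \ref{lower}). For contractive equations we can use the network of \cite{GSY}. In general, contractive learned operators cannot reproduce the solution operator (Example \ref{cyclic}), so we add to the layer a pass through the transposed kernel.

The proof has three steps. First, uniqueness for the non-linear equation forces uniform invertibility of all linear equations obtained by replacing $G$ with a variable slope that stays away from the extreme slopes of $G$. Second, this invertibility is a Polyak inequality \cite{Polyak} for a Fenchel--Young gap, and our layer is a gradient step for that gap. Minimizing such gaps to solve equations is an idea of Brezis and Ekeland \cite{BE} and Auchmuty \cite{Auch}. Third, the invertibility survives random sampling of the kernel, simultaneously for all slopes. The sampling density is the length-squared density of randomized linear algebra \cite{FKV,RV}.

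Section \ref{sec2} defines the networks and carries out these three steps. Section \ref{sec3} contains the approximation theorems and the lower bound. Section \ref{sec4} gives examples, and Section \ref{sec5} discusses what remains open.

\section{Mathematical formulation and background}\label{sec2}

Let $\cD\subset\R^d$ be compact and of positive measure, with Lebesgue measure normalized so that $|\cD|=1$. Let $\cH=L^2(\cD;\R)$; vector-valued equations in which $G$ acts componentwise decouple into scalar ones. We assume that $K\in L^2(\cD\times\cD)$ is non-zero and that $G:\R\to\R$ is Lipschitz and non-constant. Moving a constant factor from $G$ to $K$, we normalize $\Lip(G)=1$. Write
\[
Aw=\int_{\cD}K(\cdot,z)w(z)\,dz,\quad \rho=\|A\|,\quad h=\|K\|_{L^2},\quad a=\operatorname*{ess\,inf}G',\quad b=\operatorname*{ess\,sup}G'.
\]
Thus $A$ is compact and $\cT u=AG(u)$. When $I-\cT$ is injective, the solution operator $\cS=(I-\cT)^{-1}$ is defined on its range.

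\subsection{Uniquely solvable FIEs and stable slope intervals}

For a compact interval $\cI\subset[-1,1]$, let $\Sigma(\cI)$ denote the measurable functions with values in $\cI$ on the underlying measure space. They act by multiplication. If the difference quotients (``slopes'') of $G$ lie in $\cI$, then for all functions $u,v$,
\begin{equation}\label{secant}
G(u)-G(v)=\sigma\,(u-v)\quad\text{for some }\sigma\in\Sigma(\cI).
\end{equation}

\begin{definition}[Stable pair]
Let $\Lambda\ge1$. The pair $(A,\cI)$ is \emph{$\Lambda$-stable} if $\|u\|\le\Lambda\|u-A\sigma u\|$ for all $u\in\cH$ and $\sigma\in\Sigma(\cI)$.
\end{definition}

For a stable pair, $I-A\sigma$ is invertible by the Fredholm alternative. The identity $(I-\sigma A)^{-1}=I+\sigma(I-A\sigma)^{-1}A$ then gives
\begin{equation}\label{swap}
\|(I-\sigma A)^{-1}\|\le(1+\|A\|)\Lambda .
\end{equation}
By \eqref{secant}, $\Lambda$-stability of $(A,[a,b])$ implies
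\begin{equation}\label{wp}
\|u-v\|\le\Lambda\|(I-\cT)u-(I-\cT)v\|\qquad(u,v\in\cH).
\end{equation}

\begin{proposition}[Uniqueness implies stability]\label{slopes}
\leavevmode
\begin{enumerate}
\item $\Lip(\cT)=\rho$.
\item If \eqref{wp} holds with $\Lambda\geq1$, then $(A,[a,b])$ is $\Lambda$-stable.
\item If $I-\cT$ is injective, $0<s<1$ and $\cI_s=(1-s)[a,b]+s\frac{a+b}2$, then $(A,\cI_s)$ is $\Lambda_s$-stable for some $\Lambda_s<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $a=b$, then $G$ is affine, statements 1 and 2 are immediate, and 3 is the Fredholm alternative. So let $a<a'<b'<b$. Choose points of differentiability with $G'(t_1)<a'$ and $G'(t_2)>b'$, and let $P$ be the closed interval between them. By the intermediate value theorem there is $\eta>0$ such that
\begin{equation}\label{fill}
v\,[a',b']\subset\{G(t+v)-G(t):t\in P\}\qquad\text{whenever }|v|\le\eta .
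\end{equation}
Whenever we solve an equation $G(t+v(x))-G(t)=y(x)$ for $t\in P$, we take the least solution, which is a measurable function of $x$.

\medskip\noindent\textbf{1 and 2.} Let $u$ be bounded and $\sigma\in\Sigma([a',b'])$. For small $\lambda>0$, \eqref{fill} gives a bounded function $t$ with $\cT(t+\lambda u)-\cT t=\lambda A\sigma u$. Hence $\|A\sigma u\|\le\Lip(\cT)\|u\|$, and \eqref{wp} implies $\|u\|\le\Lambda\|u-A\sigma u\|$. Both inequalities extend by continuity to all $u\in\cH$ and $\sigma\in\Sigma([a,b])$. This proves 2. Since $\max(|a|,|b|)=1$, it also gives $\rho\le\Lip(\cT)$, and the reverse inequality is clear.

\medskip\noindent\textbf{3.} Choose $a',b'$ with $\cI_s\subset(a',b')$. Suppose that $u=A\sigma u$ for some $u\ne0$ and $\sigma\in\Sigma(\cI_s)$. As $u$ may be unbounded, \eqref{fill} does not apply directly, and we correct $u$ by a fixed point argument.

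The spectrum of $A$ is countable, so we can fix $c\in[a',b']$ with $I-cA$ invertible. Put $B=(I-cA)^{-1}A$ and $y=(\sigma-c)u$, so that $u=By$. Since $\|A\mathbf 1_E\|\le\|K\|_{L^2(\cD\times E)}$,
\[
m(\tau):=\sup_{|E|\le\tau}\|B\mathbf 1_E\|\longrightarrow0\qquad(\tau\to0).
\]
For $\lambda>0$ and $v\in\R$, consider the compact interval
\[
C_\lambda(v)=\{\lambda^{-1}(G(t+\lambda v)-G(t))-cv:\ t\in P\}.
\]
Its endpoints are $2$-Lipschitz in $v$ and vanish at $v=0$. For $v\in\cH$, let $(Qv)(x)$ be the point of $C_\lambda(v(x))$ nearest to $y(x)$. Then $Q:\cH\to\cH$ is Lipschitz, and $|Qv-y|\le2|v|+2|u|$.

At a point where $\lambda|v|\le\eta$, the interval $C_\lambda(v)$ contains $v\,[a'-c,b'-c]$. In particular it contains $(\sigma-c)v$, so $|Qv-y|\le2|v-u|$ there. At such a point we even have $Qv=y$ in two cases. The first is $u=0$, because $0\in[a'-c,b'-c]$. The second is $u\neq0$ and $|v-u|\le\gamma|u|$, where $\gamma\in(0,1)$ is fixed with $2\gamma/(1-\gamma)\le\operatorname{dist}(\cI_s,\{a',b'\})$, because then $|c+y/v-\sigma|\le2\gamma/(1-\gamma)$.

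Let $\|v-u\|\le r<\|u\|$. By Chebyshev's inequality, the sets $\{u\ne0,\ |v-u|>\gamma|u|\}$ and $\{\lambda|v|>\eta\}$ have measures at most
\[
\tau_1(r)=|\{0<|u|\le\sqrt r\}|+r/\gamma^2\quad\text{and}\quad\tau_2(\lambda)=4\lambda^2\|u\|^2/\eta^2 ,
\]
respectively. Therefore
\[
\|BQv-u\|=\|B(Qv-y)\|\le2r\,m(\tau_1(r))+6\|u\|\,m(\tau_2(\lambda)).
\]
Choose first $r>0$ and then $\lambda$ so small that each term is at most $r/2$. The compact continuous map $BQ$ now sends the ball $\|v-u\|\le r$ into itself. By Schauder's theorem it has a fixed point $v$, and $v\neq0$. Write $Qv=\lambda^{-1}(G(t+\lambda v)-G(t))-cv$ with $t:\cD\to P$ measurable. The equation $(I-cA)v=AQv$ becomes $(I-\cT)(t+\lambda v)=(I-\cT)t$, which contradicts injectivity.

Thus $I-A\sigma$ is injective for every $\sigma\in\Sigma(\cI_s)$. If no $\Lambda_s$ existed, there would be unit vectors $u_n$ and $\sigma_n\in\Sigma(\cI_s)$ with $u_n-A\sigma_nu_n\to0$. Along a subsequence, $u_n\to u$ in norm by compactness of $A$, and $\sigma_n\to\sigma\in\Sigma(\cI_s)$ weak-$*$. Then $u=A\sigma u$ and $\|u\|=1$, which we have excluded.
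\end{proof}

\subsection{Adjoint Recurrent Fredholm Neural Networks}

As in \cite{KS}, we use $w=G(f)$ as the unknown. Let $B$ be a bounded operator on $L^2(\mu)$, where $\mu$ is a finite measure, and let $\Lip(G)\le1$. The function $\varphi(t)=2t+G(t)$ has slopes in $[1,3]$; let $J=\varphi^{-1}$.

\begin{definition}[Layers]
The \emph{Picard layer} with input $g$ is $w\mapsto G(g+Bw)$. The \emph{adjoint layer} with input $g$ and step $\kappa>0$ is
\begin{equation}\label{layer}
\Psi_g(w)=w-\kappa\big[(t-f)-B^*\big(G(t)-G(f)\big)\big],\qquad f=g+Bw,\quad t=J(2f+w).
\end{equation}
\end{definition}

For $G(t)=t$, \eqref{layer} is Landweber's iteration \cite{Land}. If $G$ is a scalar ReLU network, then $J$ is piecewise linear with the same number of breakpoints. It is therefore a ReLU network determined by $G$.

Given a continuous kernel $K_\theta$ and a non-linearity $G_\vartheta$, write $A_\theta$, $\cT_\theta=A_\theta G_\vartheta$ and $\cS_\theta$ for the learned operators. Given a grid $Z=(z_1,\dots,z_N)$ with weights $\Delta z_j>0$, let $\cH_Z$ be $\R^N$ with $\|y\|^2=\sum_jy_j^2\Delta z_j$. The output map $V:\cH_Z\to\cH$ and the weight matrix $W:\cH_Z\to\cH_Z$ are
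\[
Vy=\sum_{j=1}^NK_\theta(\cdot,z_j)\,y_j\,\Delta z_j,\qquad Wy=(Vy)|_Z .
\]
The matrix $W$ has entries $K_\theta(z_i,z_j)\Delta z_j$, and its adjoint on $\cH_Z$ has entries $K_\theta(z_j,z_i)\Delta z_j$.

\begin{definition}[Adjoint FREDINO]
The networks of depth $M$, with exact integrals and on the grid $Z$, are
\[
\cF_M(g)=g+A_\theta\Psi_g^M(0),\qquad \cF_{Z,M}(g)=g+V\Psi_{g|_Z}^M(0).
\]
The layers use $G_\vartheta$, with $B=A_\theta$ in the first case and $B=W$ in the second.
\end{definition}

With the Picard layer in place of $\Psi$, $\cF_{Z,M}$ is the Recurrent Fredholm NN of \cite{GSY} with quadrature weights $\Delta z_j$.

\begin{proposition}[Global convergence of the adjoint layer]\label{conv}
Let $G$ have slopes in $\cI\subset[-1,1]$ and let $\|B\|\le\ell$. Suppose that $I-\sigma B$ has an inverse of norm at most $\gamma$ for all $\sigma\in\Sigma(\cI)$, where $\gamma\geq1$. Put
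\[
\kappa=\frac1{3(1+\ell)^2},\qquad q=\Big(1-\frac{\kappa}{3\gamma^2}\Big)^{1/2}.
\]
Then for every $g\in L^2(\mu)$ the equation $w=G(g+Bw)$ has a unique solution $w_*$, and
\begin{equation}\label{geom}
\|\Psi_g^n(w)-w_*\|\le2\gamma(1+\ell)\,q^n\|w-w_*\|\qquad(w\in L^2(\mu),\ n\ge0).
\end{equation}
Moreover, $\Psi_g$ is a $\sqrt q$-contraction for a complete metric that induces the topology of $L^2(\mu)$.
\end{proposition}

\begin{proof}
Let $\Phi'=\varphi$ and let $\Phi^*$ be the convex conjugate of $\Phi$, so that $(\Phi^*)'=J$. For $(f,w)\in\R^2$ define the Fenchel--Young gap
\[
e(f,w)=\Phi(f)+\Phi^*(2f+w)-f\,(2f+w).
\]
Put $t=J(2f+w)$ and $r=w-G(f)=\varphi(t)-\varphi(f)$. Then
\[
e=\int_t^f(\varphi(s)-\varphi(t))\,ds=\int_{\varphi(f)}^{\varphi(t)}(J(s)-f)\,ds,
\]
so that
\begin{equation}\label{gap}
e\le\tfrac32(t-f)^2,\qquad \tfrac16r^2\le e\le\tfrac12r^2 .
\end{equation}
Using $2t+G(t)=2f+w$, we find $\partial_we=t-f$ and $\partial_fe=G(f)-G(t)$. Since $\varphi$ is $3$-Lipschitz and $J$ is $1$-Lipschitz, the remainder in the first-order expansion of $e$ for an increment $(\alpha,\beta)$ is at most
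\[
\tfrac32\alpha^2+\tfrac12(2\alpha+\beta)^2-\alpha(2\alpha+\beta)\le\tfrac32(|\alpha|+|\beta|)^2 .
\]

Now let $\mathcal E(w)=\int e(g+Bw,w)\,d\mu$, and let $D(w)$ be the bracket in \eqref{layer}. Integrating the expansion gives
\[
\mathcal E(w+v)\le\mathcal E(w)+\langle D(w),v\rangle+\tfrac32(1+\ell)^2\|v\|^2 ,
\]
and hence $\mathcal E(\Psi_gw)\le\mathcal E(w)-\frac\kappa2\|D(w)\|^2$. By \eqref{secant},
\[
D(w)=(I-\sigma B)^*(t-f)\quad\text{for some }\sigma\in\Sigma(\cI).
\]
Therefore $\|D(w)\|^2\ge\gamma^{-2}\|t-f\|^2\ge\frac2{3\gamma^2}\mathcal E(w)$, and so $\mathcal E(\Psi_gw)\le q^2\mathcal E(w)$.

Let $w_n=\Psi_g^n(w)$ and $r_n=w_n-G(g+Bw_n)$. By \eqref{gap}, $\|r_n\|\le\sqrt3q^n\|r_0\|$. Since $|t-f|\le|r|$, we have $\|w_{n+1}-w_n\|\le\kappa(1+\ell)\|r_n\|$. Thus $w_n$ converges to a solution $w_*$. For any $v$, \eqref{secant} gives $v-G(g+Bv)=(I-\sigma B)(v-w_*)$ for some $\sigma$, whence
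\[
\gamma^{-1}\|v-w_*\|\le\|v-G(g+Bv)\|\le(1+\ell)\|v-w_*\| .
\]
This proves uniqueness and \eqref{geom}.

For the last claim we use a standard device from the converse of Banach's theorem (cf.\ \cite{Meyers}). Set $d_g(v,w)=\sup_{n\ge0}q^{-n/2}\|\Psi_g^nv-\Psi_g^nw\|$. This is finite by \eqref{geom}, it dominates $\|v-w\|$, and $\Psi_g$ contracts it by $\sqrt q$. The terms of the supremum are continuous and tend to zero uniformly on bounded sets. Hence norm convergence implies $d_g$-convergence, and $d_g$ is complete.
\end{proof}

In particular, by Proposition \ref{slopes} and \eqref{swap}, condition \eqref{wp} holds exactly when $\cS$ is defined on all of $\cH$ and is $\Lambda$-Lipschitz.

\subsection{Fredholm NNs on random grids}

Let $p$ be a continuous positive probability density on $\cD$. We draw $z_1,\dots,z_N$ independently from $\nu=p\,dz$ and set $\Delta z_j=1/(Np(z_j))$. For each $g\in\cH$, the vector $g|_Z$ is then defined almost surely.

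\begin{proposition}[Sampling preserves stability]\label{sample}
Let $K_\theta$ be continuous, let $\|A_\theta\|\le\rho$, and let $(A_\theta,[a,b])$ be $\Lambda'$-stable. Put $\chi'=(1+\rho)\Lambda'$. Suppose that $k(x,z)=K_\theta(x,z)/\sqrt{p(x)p(z)}$ satisfies, for all $x,z$,
\begin{equation}\label{flat}
\|k(x,\cdot)\|_{L^2(\nu)}\le\beta,\qquad\|k(\cdot,z)\|_{L^2(\nu)}\le\beta,\qquad|k(x,z)|\le\beta\sqrt N .
\end{equation}
\begin{enumerate}
\item With probability at least $1-1600(\chi'\beta)^2/\sqrt N$, we have $\|V\|,\|W\|\le\rho+1/(5\chi')$ and
\begin{equation}\label{dstab}
\max(\|y\|,\|Vy\|)\le4\chi'\|y-\sigma Wy\|\qquad\text{for all }y\in\cH_Z,\ \sigma\in[a,b]^N.
\end{equation}
\item For each $w\in\cH$, the quadrature error $\zeta=V(w|_Z)-A_\theta w$ satisfies
\[
\E\|\zeta\|^2\le\beta^2\|w\|^2/N,\qquad\E\|\zeta|_Z\|^2\le9\beta^2\|w\|^2/N.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
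Division by $\sqrt p$ maps $\cH$ unitarily onto $L^2(\nu)$, and $\cH_Z$ onto $\R^N$ with equal weights $1/N$. It commutes with multipliers and turns $K_\theta$ into $k$. We work in these spaces, write $A$ for the operator with kernel $k$, and let $\nu_N$ be the empirical measure of the grid.

\medskip\noindent\textbf{1.} Define $X\omega=(A\omega,(A\omega)|_Z)$ and $Yy=(Vy,Wy)$, both with values in $L^2(\nu)\oplus\cH_Z$. Let $\psi(t)=\max(at,bt)$, and put
\begin{gather*}
U_0=\|YY^*-XX^*\|,\qquad U_1=\sup_{\|\omega\|\le1}\big|(\nu_N-\nu)[(A\omega)^2]\big|,\\
U_2=\sup_{\|\xi\|,\|\omega\|\le1}\big|(\nu_N-\nu)[\psi(A^*\xi\cdot A\omega)]\big| .
\end{gather*}
We first bound their expectations.

With respect to the measure $\nu\oplus\nu_N$, the operator $YY^*-XX^*$ has kernel
\[
H(x,x')=\frac1N\sum_{j=1}^N\Big(k(x,z_j)k(x',z_j)-\int k(x,z)k(x',z)\,d\nu(z)\Big).
\]
Suppose that $x,x'$ are independent with law $\nu$, each being either a grid node or a point independent of the grid. Given $x,x'$, the terms from the other nodes are independent and centered, and they contribute at most $\beta^2/\sqrt N$ in root mean square. At most two terms remain. By \eqref{flat}, each contributes at most $(\beta^2\sqrt N+\beta^2)/N$. Hence $\E H(x,x')^2\le25\beta^4/N$, and such pairs have total mass at most $4$. The pairs $(z_i,z_i)$ have total mass $1/N$. For them, the term $j=i$ is at most $\beta^2$ in absolute value, and the other terms together have second moment at most $N^{-1}\iint k^4\le\beta^4$. So $\E H(z_i,z_i)^2\le4\beta^4$. Bounding the operator norm by the Hilbert--Schmidt norm, we obtain $\E U_0\le\sqrt{104}\,\beta^2/\sqrt N$.

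Next, $(A\omega)(z)^2=\langle\omega\otimes\omega,k(z,\cdot)\otimes k(z,\cdot)\rangle$, and the second tensor has norm at most $\beta^2$. Thus $\E U_1\le\beta^2/\sqrt N$. The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor $2$ and give, with independent signs $\varepsilon_j$,
\[
\E U_2\le4\,\E\Big\|\frac1N\sum_j\varepsilon_j\,k(\cdot,z_j)\otimes k(z_j,\cdot)\Big\|_{L^2(\nu\otimes\nu)}\le\frac{4\beta^2}{\sqrt N}.
\]
Put $\eta=1/(10\chi')$. By Markov's inequality, $U_0+U_1+U_2\le\eta^2$ with the stated probability. Fix such a grid.

Douglas's lemma \cite{Doug} states that $YY^*\le LL^*$ implies $Y=LC$ with $\|C\|\le1$. We apply it to $L=(X\ \ \eta I)$. For $\|y\|=1$ it yields $F=A\omega$ with $\|\omega\|\le1$ and
\[
\|Vy-F\|\le\eta,\qquad\|Wy-F|_Z\|\le\eta .
\]
The bound on $U_1$ gives $\|F|_Z\|\le\|F\|+\eta$. Hence
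\begin{equation}\label{VW}
\|Vy\|\le\|F\|+\eta,\qquad\|Wy\|\le\|F\|+2\eta ,
\end{equation}
and the norm bounds follow from $\|F\|\le\rho$.

Fix $\sigma\in[a,b]^N$ and put $r=y-\sigma Wy$. By stability, the convex set $\{A\tau F:\tau\in\Sigma([a,b])\}$ lies at distance at least $\|F\|/\Lambda'$ from $F$. Separating it from $F$ and maximizing over $\tau$ pointwise, we find a unit vector $\xi$ with
\[
\|F\|/\Lambda'\le\langle\xi,F\rangle-\nu[\psi(A^*\xi\cdot F)].
\]
On the other hand, $V^*\xi=(A^*\xi)|_Z$ and $y=\sigma F|_Z+\sigma(Wy-F|_Z)+r$. Therefore
\[
\langle\xi,F\rangle\le\eta+\langle V^*\xi,y\rangle\le\eta+\nu_N[\psi(A^*\xi\cdot F)]+(1+\rho)(\eta+\|r\|).
\]
As $U_2\le\eta$, these two inequalities give $\|F\|\le\chi'(3\eta+\|r\|)$. By \eqref{VW},
\[
1\le\|r\|+\|Wy\|\le2\chi'\|r\|+\tfrac12,\qquad\|Vy\|\le\chi'\|r\|+\tfrac25 .
\]
The first inequality says $1\le4\chi'\|r\|$, and with the second it gives \eqref{dstab}.

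\medskip\noindent\textbf{2.} We have $\E\|\zeta\|^2\le N^{-1}\iint k(x,z)^2w(z)^2\,d\nu\,d\nu\le\beta^2\|w\|^2/N$. The same calculation bounds the centered terms $j\ne i$ of $\zeta(z_i)$. The remaining term is $\big(k(z_i,z_i)w(z_i)-(Aw)(z_i)\big)/N$, whose root mean square is at most $2\beta\|w\|/\sqrt N$.
\end{proof}

\section{FREDINOs as universal approximators without contractivity}\label{sec3}

We begin with equations whose solution operator is Lipschitz. Errors are measured relative to $[u]:=1+|G(0)|+\|u\|$.

\begin{theorem}[Dimension-free approximation of well-posed FIEs]\label{quant}
There is an absolute constant $C$ with the following property. Assume \eqref{wp} with $\Lambda\ge1$, and let $0<\epsilon\le1$ and $R>0$. Put $\chi=(1+\rho)\Lambda$, $\kappa=1/(3(2+\rho)^2)$ and
\[
N_0=\big\lceil C\chi^2h^2(\epsilon^{-2}+\chi^2h^2)\big\rceil,\qquad M_0=\big\lceil C(1+\rho)^2\chi^2\log(2\chi/\epsilon)\big\rceil .
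\]
Then there exist one-hidden-layer ReLU networks $K_\theta,G_\vartheta$ and a density $p$ such that:
\begin{enumerate}
\item $\Lip(\cT_\theta)\le\Lip(\cT)$, and $\cS_\theta$ is defined and $2\Lambda$-Lipschitz on $\cH$. For $\|u\|,\|g\|\le R$,
\[
\|\cT_\theta u-\cT u\|\le\epsilon[u],\qquad\|\cS_\theta g-\cS g\|\le\tfrac\epsilon2[\cS g].
\]
\item For each $N\ge N_0$ there is a set $\cZ_N$ of grids, of probability at least $1-\frac12\sqrt{N_0/N}$, with the following property. With exact integrals, and on every grid in $\cZ_N$, the adjoint layer satisfies the conclusions of Proposition \ref{conv} for every input, with $\gamma=8\chi$ and $\ell=1+\rho$.
\item For all $N\ge N_0$, $M\ge M_0$ and $\|g\|\le R$,
\[
\|\cF_M(g)-\cS g\|\le\epsilon[\cS g],\qquad
\E\big(\|\cF_{Z,M}(g)-\cS g\|^2\,\big|\,Z\in\cZ_N\big)^{1/2}\le\epsilon[\cS g].
\]
\item Suppose that $\cT$ is a contraction and take $\Lambda=1/(1-\rho)$. Then the Picard layer is a $\frac{1+\rho}2$-contraction of $\cH_Z$ for every $Z\in\cZ_N$, and statement 3 holds for the networks with Picard layers whenever $M\ge C\chi\log(2/\epsilon)$.
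\end{enumerate}
\end{theorem}

\begin{proof}
We take $C$ large enough for each of the finitely many requirements below. Put $\delta=10h/\sqrt{N_0}$, so that $\chi\delta\le10\epsilon/\sqrt C\le\epsilon/4$.

\medskip\noindent\textbf{1.} Choose a continuous $K_0$ with $\|K_0\|_{L^2}=h$ and $\|K-K_0\|_{L^2}\le h/\sqrt{N_0}$, and set
\[
p(z)=\frac13\Big(1+\frac{\|K_0(z,\cdot)\|^2+\|K_0(\cdot,z)\|^2}{h^2}\Big),\qquad k_0(x,z)=\frac{K_0(x,z)}{\sqrt{p(x)p(z)}} .
\]
Then $p\ge1/3$ is a continuous probability density, and all rows and columns of $k_0$ have squared $L^2(\nu)$ norm at most $3h^2$. Let $k_1$ be $k_0$ clipped to $[-h\sqrt{N_0},h\sqrt{N_0}]$. Since $|k_0-k_1|\le k_0^2/(h\sqrt{N_0})$, Schur's test shows that clipping changes the operator by at most $3h/\sqrt{N_0}$.

One-hidden-layer ReLU networks are dense in the continuous functions on a compact set \cite{LLPS}. Approximating $k_1(x,z)\sqrt{p(x)p(z)}$ uniformly, we obtain a network whose operator $A'$ satisfies $\|A'-A\|\le\delta/2$, and for which \eqref{flat} holds with $\beta=2h$ and all $N\ge N_0$. Let $K_\theta$ be this network, multiplied by $\rho/\|A'\|$ if $\|A'\|>\rho$. Then \eqref{flat} persists, and
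\[
\|A_\theta\|\le\rho,\qquad\|A_\theta-A\|\le\delta .
\]
By Proposition \ref{slopes} and $\Lambda\delta\le1/2$, the pair $(A_\theta,[a,b])$ is $2\Lambda$-stable.

Let $G_\vartheta$ interpolate $G$ linearly on a mesh of $[-L,L]$ that has size $\eta$ and contains $0$, and continue the two outer pieces affinely. This is a ReLU network with slopes in $[a,b]$. Hence $\Lip(\cT_\theta)\le\rho=\Lip(\cT)$. By \eqref{secant}, \eqref{swap} and Proposition \ref{conv}, $\cS_\theta$ exists on $\cH$ and is $2\Lambda$-Lipschitz.

We have $|G_\vartheta(t)-G(t)|\le\eta$ on $[-L,L]$ and $|G_\vartheta(t)-G(t)|\le2|t|$ everywhere. Let $R_1=\|\cS0\|+\Lambda R$. For $\|u\|\le R_1$, the set $E=\{|u|>L\}$ has measure at most $R_1^2/L^2$. Thus, for $\eta$ small and $L$ large,
\[
\|A(G_\vartheta(u)-G(u))\|\le\rho\eta+2R_1\|K\|_{L^2(\cD\times E)}\le\delta
\]
uniformly in such $u$. It follows that $\|\cT_\theta u-\cT u\|\le\delta\|G_\vartheta(u)\|+\delta\le\delta[u]$. If $\|g\|\le R$, then $u=\cS g$ has norm at most $R_1$ and equals $\cS_\theta(g+\cT u-\cT_\theta u)$. Hence $\|\cS_\theta g-\cS g\|\le2\Lambda\delta[\cS g]\le\frac\epsilon2[\cS g]$.

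\medskip\noindent\textbf{2.} Let $\cZ_N$ be the event of Proposition \ref{sample}, with $\chi'=2\chi$ and $\beta=2h$. Its complement has probability at most $25600\chi^2h^2/\sqrt N\le\frac12\sqrt{N_0/N}$. Proposition \ref{conv} applies to $W$ by \eqref{dstab}, and to $A_\theta$ by \eqref{swap}.

\medskip\noindent\textbf{3.} Put $f=\cS_\theta g$ and $w=G_\vartheta(f)$, so that $f=g+A_\theta w$ and $\|w\|\le2[\cS g]$. Let $\zeta$ be the quadrature error of $w$. For $Z\in\cZ_N$, let $w^Z$ solve $w^Z=G_\vartheta(g|_Z+Ww^Z)$, and put $y=w^Z-w|_Z$. Then
\[
g+Vw^Z-f=Vy+\zeta .
\]
Evaluating at the nodes and using \eqref{secant}, we get, almost surely, $y-\sigma Wy=\sigma\,\zeta|_Z$ for some $\sigma\in[a,b]^N$. By \eqref{dstab}, both $\|y\|$ and $\|Vy\|$ are at most $8\chi\|\zeta|_Z\|$. Write $\|\cdot\|_*=\big(\E\,\|\cdot\|^2\mathbf 1_{\cZ_N}\big)^{1/2}$. Proposition \ref{sample} and $\E\|w|_Z\|^2=\|w\|^2$ give
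\begin{equation}\label{disc}
\|g+Vw^Z-f\|_*\le\frac{50\chi h}{\sqrt N}\|w\|\le\frac{50\epsilon}{\sqrt C}\|w\|,\qquad\|w^Z\|_*\le2\|w\| .
\end{equation}
By \eqref{geom} and $1+\rho\le\chi$, stopping after $M$ layers costs
\[
\|\cF_{Z,M}(g)-g-Vw^Z\|\le32\chi^3q^M\|w^Z\|,\qquad\|\cF_M(g)-f\|\le32\chi^3q^M\|w\| ,
\]
where $q^2=1-1/(576(2+\rho)^2\chi^2)$. For $M\ge M_0$ we have $q^M\le(\epsilon/2\chi)^{C/4608}$. Hence, for large $C$, both $\|\cF_M(g)-f\|$ and $\|\cF_{Z,M}(g)-f\|_*$ are at most $\frac\epsilon4[\cS g]$. Conditioning on $\cZ_N$ costs at most a factor $\sqrt2$, and statement 1 completes the estimate.

\medskip\noindent\textbf{4.} Here $\chi\ge1/(1-\rho)$, so $\|V\|,\|W\|\le\rho+1/(10\chi)\le(1+\rho)/2$. The Picard layers have the same fixed points $w^Z$ and $w$, so \eqref{disc} is unchanged. The factor $32\chi^3q^M$ is replaced by $((1+\rho)/2)^M\le e^{-M/(2\chi)}$.
\end{proof}

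\begin{remark}
The same networks $K_\theta,G_\vartheta$ serve at all resolutions $N\ge N_0$, and $\cZ_N$ does not depend on the input. Randomness is needed for a statement about a whole $L^2$ ball, since values on a fixed grid say nothing about an $L^2$ function. For any finite family of inputs, averaging gives one fixed grid on which the mean squared relative error is at most $\epsilon^2$.
\end{remark}

We now drop every quantitative assumption on the equation.

\begin{theorem}[FREDINOs as universal approximators of uniquely solvable FIEs]\label{main}
Suppose that \eqref{fie} has at most one solution for each $g\in\cH$. Let $\mathcal C\subset\cH$ be a compact set of inputs for which it has a solution, and let $\epsilon,R>0$. Then there exist ReLU networks $K_\theta,G_\vartheta$, a step $\kappa$, a density $p$, integers $N_0,M_0$, and sets of grids $\cZ_N$ whose probabilities are at least $1/2$ and tend to $1$, such that for all $N\ge N_0$ and $M\ge M_0$:
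\begin{enumerate}
\item $\sup_{\|u\|\le R}\|\cT_\theta u-\cT u\|\le\epsilon$ and $\Lip(\cT_\theta)\le\Lip(\cT)$. The learned solution operator is defined and Lipschitz on all of $\cH$.
\item With exact integrals, and on every grid in $\cZ_N$, the iterates of the adjoint layer converge geometrically for every input and every initial state. The layer is a strict contraction for a complete metric that induces the norm topology.
\item For every $g\in\mathcal C$,
\[
\|\cF_M(g)-\cS g\|\le\epsilon,\qquad\E\big(\|\cF_{Z,M}(g)-\cS g\|^2\,\big|\,Z\in\cZ_N\big)^{1/2}\le\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $0<s<1$, let $G_s(t)=(1-s)G(t)+s\frac{a+b}2t$ and $\cT_s=AG_s$. Then $\Lip(\cT_s)\le\rho=\Lip(\cT)$, and $\cT_s\to\cT$ uniformly on bounded sets as $s\to0$. The slopes of $G_s$ lie in $\cI_s$. By Propositions \ref{slopes} and \ref{conv}, $\cS_s=(I-\cT_s)^{-1}$ is defined and Lipschitz on $\cH$. Its Lipschitz constant may blow up as $s\to0$. Nevertheless, we claim that
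\begin{equation}\label{cc}
s_n\to0,\quad g_n\to g=(I-\cT)f\qquad\Longrightarrow\qquad\cS_{s_n}g_n\to f .
\end{equation}

Otherwise $\|\cS_{s_n}g_n-f\|\ge r>0$ along a subsequence. Put $g_n'=(I-\cT_{s_n})f$, so that $g_n'\to g$. The map $\cS_{s_n}$ sends the segment $[g_n',g_n]$ to a path from $f$ to $\cS_{s_n}g_n$. This path contains a point $v_n$ with $\|v_n-f\|=r$. Then $(I-\cT_{s_n})v_n\to g$, and hence $(I-\cT)v_n\to g$. Since $\cT$ is compact, a subsequence of $v_n$ converges to some $v$ with $(I-\cT)v=g$ and $\|v-f\|=r$. This contradicts uniqueness and proves \eqref{cc}.

It follows that $\cS$ is continuous on $\mathcal C$. Indeed, if $g_n\to g$ in $\mathcal C$, use \eqref{cc} to choose $s_n<1/n$ with $\|\cS_{s_n}g_n-\cS g_n\|<1/n$, and apply \eqref{cc} again. Continuity, \eqref{cc} and compactness of $\mathcal C$ now give $\sup_{\mathcal C}\|\cS_sg-\cS g\|\to0$.

Fix $s$ such that this supremum and $\sup_{\|u\|\le R}\|\cT_su-\cT u\|$ are at most $\epsilon/2$. Normalize $\Lip(G_s)=1$ and apply Theorem \ref{quant} to $\cT_s$, on a ball of radius at least $R$ that contains $\mathcal C$. The quantities $[u]$ and $[\cS_sg]$ are bounded on that ball, so a small enough tolerance gives all three statements.
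\end{proof}

\subsection{Optimality of the width}

For $\epsilon\le1/(\chi h)$, the width in Theorem \ref{quant} is at most $1+2C\chi^2h^2\epsilon^{-2}$. This cannot be improved, even for linear contractive equations and with arbitrary processing of the nodal values. The proof is the classical random-sign argument for Monte Carlo lower bounds; see \cite{Novak}.

\begin{theorem}[Lower bound on the number of nodes]\label{lower}
For every $\Lambda\ge2$ and every integer $m\ge1$, there is a linear contractive FIE with $\Lip(\cS)=\Lambda$ and $m/4\le h^2\le m$ for which the following holds. Let $Z$ be any random grid of $N\geq1$ points, chosen independently of the input, and let $\Gamma$ be any measurable $\cH$-valued map. If $0<\epsilon\le1/8$ and
\[
\E\|g+\Gamma(Z,g|_Z)-\cS g\|^2\le\epsilon^2[\cS g]^2\qquad\text{for all measurable }g:\cD\to\{-1,1\},
\]
then $N\ge\chi^2h^2/(700\epsilon^2)$.
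\end{theorem}

\begin{proof}
Split $\cD$ into $m$ cells of equal measure, and let $\Pi$ be the projection that averages over each cell. Take $G(t)=t$ and $A=(1-1/\Lambda)\Pi$. Then $\cS=I+(\Lambda-1)\Pi$, $h^2=(1-1/\Lambda)^2m$ and $\chi\le2\Lambda$.

Split each cell into $\lceil2N/m\rceil$ equal parts. The total number $n$ of parts satisfies $2N\le n<2N+m$. Let $g$ be an independent random sign on each part. The indicator of a part has projection of squared norm $m/n^2$. Hence $\E\|\Pi g\|^2=m/n$ and, with $x=\Lambda^2m/n$, we have $\E\|\cS g\|^2\le1+x$. Also $[\cS g]\le2\|\cS g\|$, because $\|\cS g\|\ge\|g\|=1$.

Given $(Z,g|_Z)$, at least $n/2$ signs remain independent and unobserved. The mean squared error is at least the expected conditional variance of $(\Lambda-1)\Pi g$, which is at least $(\Lambda-1)^2m/(2n)\ge x/8$. Thus $x/8\le4\epsilon^2(1+x)$, and so $x\le64\epsilon^2$. This gives $n\ge\Lambda^2m/(64\epsilon^2)\ge4m$, and therefore
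\[
N>\frac{n-m}2\ge\frac{3n}8\ge\frac{3\chi^2h^2}{2048\,\epsilon^2}.\qedhere
\]
\end{proof}

\section{Examples}\label{sec4}

For linear equations, Theorem \ref{quant} applies to every $K\in L^2$ for which $1$ is not an eigenvalue of $A$. The following non-linear examples lie outside the scope of \cite{GSY}.

\begin{example}[A well-posed equation that contractive operators cannot approximate]\label{cyclic}
Split $\cD$ into three sets $\cD_j$, $j\in\mathbb Z/3$, of equal measure. Let $G=\tanh$ and $\lambda>2$, and let $K=-3\lambda$ on each $\cD_j\times\cD_{j+1}$ and $K=0$ elsewhere. Then $\rho=\lambda$ and $[a,b]=[0,1]$.

Let $\sigma\in\Sigma([0,1])$ have mean $\sigma_j$ on $\cD_j$. On the range of $A$, which consists of the functions constant on each $\cD_j$, we have $(A\sigma)^3=-\lambda^3\sigma_0\sigma_1\sigma_2I$. Therefore
\[
(I-A\sigma)^{-1}=I+\frac{A\sigma+(A\sigma)^2+(A\sigma)^3}{1+\lambda^3\sigma_0\sigma_1\sigma_2},
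\]
and Theorem \ref{quant} applies with $\Lambda=(1+\lambda)^3$, however large $\lambda$ is.

If $u$ is constant on each $\cD_j$ and has mean zero, then $\langle u-Au,u\rangle=(1-\lambda/2)\|u\|^2$. Taking such a $u\ne0$ small and $g=(I-\cT)u$, we obtain $\langle\cS g-\cS0,g\rangle<0$. Now let $\cT'$ be any operator for which $(1-\kappa)I+\kappa\cT'$ is non-expansive for some $\kappa\in(0,1]$. Then $I-\cT'$ is monotone, so solutions $f_g,f_0$ of its equations with inputs $g$ and $0$ satisfy $\langle f_g-f_0,g\rangle\ge0$. Thus the fixed points of non-expansive Picard or Krasnosel'skii--Mann layers cannot approximate $\cS$, even on the two inputs $0$ and $g$.
\end{example}

\begin{example}[A solution operator that is not Lipschitz]
Let $K=1$ and $G=\sin$. A solution has the form $f=g+c$ with $c-\int\sin(g+c)\,dz=0$. The left side is a strictly increasing function of $c$ onto $\R$, so there is exactly one solution for each $g$. For small constant $g$ we have $\cS g\sim(6g)^{1/3}$. Hence \eqref{wp} fails for every $\Lambda$, but Theorem \ref{main} applies on every compact subset of $\cH$.
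\end{example}

\section{Conclusions \& Discussion}\label{sec5}

Once the layer may use the transposed kernel, FREDINOs approximate every Hammerstein equation with a square-integrable kernel and a Lipschitz non-linearity whose solutions are unique. The network is still determined by $K_\theta$ and $G_\vartheta$, and its forward pass is still a globally convergent fixed point scheme. For Lipschitz solution operators, the worst-case number of nodes has the exact order $\chi^2\|K\|_{L^2}^2\epsilon^{-2}$ as $\epsilon\to0$, in every dimension.

Like the approximation theorems of \cite{GSY}, these are existence results, and they do not analyze training. The dimension-free bounds concern the width and depth of the Fredholm NN. The sizes of $K_\theta$ and $G_\vartheta$ are not bounded here; that would require regularity assumptions. We do not know whether the factor $\chi^2$ in the depth can be reduced to the factor $\chi$ of the contractive case, or how far the $\epsilon$-independent term $\chi^4h^4$ in the width can be lowered.

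\end{document}
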